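\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\theoremstyle{definition}
\newtheorem{rems}[theor]{Remarks}

\title{Distortion of Random Max Filters over Polar Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a compact connected group with a polar action on $\R^d$, such as conjugation of symmetric matrices. Every orbit meets a fixed Weyl chamber exactly once. We determine, up to absolute constants, the whole spectrum of the covariance matrix of the chamber representative of a standard Gaussian vector: the eigenvalues are the reciprocals of the degrees of the basic invariant polynomials. It follows that, in rank at least two, max filters with many Gaussian templates have distortion of order $\sqrt{Nh}$. Here $N$ is the dimension of a generic orbit and $h$ is the largest degree. The order is $n^{3/2}$ for symmetric $n\times n$ matrices and $n\sqrt p$ for $p\times n$ matrices. For the Gaussian $\beta$-ensembles, the result says that the $k$-th largest eigenvalue of the covariance matrix of the ordered spectrum has order $1/k$, uniformly in $k\le n$ and $\beta\ge1$.
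\end{abstract}

\section{Introduction}

Max filters~\cite{CIMP} are invariant feature maps that compare the orbit of a data point with the orbits of some fixed templates. For a finite reflection group, Tsoukanis~\cite{T} expressed the limiting distortion for Gaussian templates through one matrix $M_G$, the second moment of a Gaussian vector folded into a chamber. He then estimated the extreme eigenvalues of $M_G$ for the infinite families.

Some continuous groups also have chambers. A symmetric matrix is folded onto its ordered eigenvalues, and a rectangular matrix onto its singular values. The orbit space and the max filter are then those of a finite reflection group. The law of a folded Gaussian template is different, because it is repelled from the walls. We ask how this repulsion changes the spectrum of $M_G$, and hence the distortion.

\subsection*{Notation}

Let $G\le O(d)$ be compact, and put $d_G(x,y):=\min_{g\in G}\|x-gy\|_2$. For an invariant map $f$, let $a(f)$ and $b(f)$ be the infimum and the supremum of $\|f(x)-f(y)\|_2/d_G(x,y)$ over pairs of distinct orbits. The \emph{distortion} is $\kappa(f):=b(f)/a(f)$. Templates $A=(a_1,\dots,a_D)$ define the max filter
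\[
f_A(x)_j:=\max_{g\in G}\inner{a_j}{gx},\qquad j=1,\dots,D.
\]
Eigenvalues of a symmetric matrix are listed as $\lambda_1\ge\lambda_2\ge\cdots$. The letters $c$ and $K$ denote positive absolute constants, which may change between lines. We write $X\asymp Y$ for $cY\le X\le KY$.

\subsection*{Class of Groups}

A compact group $G\le O(d)$ is \emph{polar} if some linear subspace $\mathfrak a$ meets every orbit, and does so orthogonally. We assume throughout that $G$ is polar, connected and nontrivial. Its \emph{rank} is $r:=\dim\mathfrak a$, and a generic orbit has dimension $N:=d-r$. The invariant polynomials are freely generated by $r$ homogeneous ones. We denote their degrees by
\[
h_1\le h_2\le\dots\le h_r=:h .
\]

\subsection*{Main Results}

\noindent\textbf{1. The spectrum of the chamber covariance.}
Let $\Sigma_G$ be the covariance matrix of the point where the orbit of a standard Gaussian vector meets the chamber. Then
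\[
\lambda_k(\Sigma_G)\asymp\frac1{h_k},\qquad k=1,\dots,r,
\]
with the same constants for all $G$, $d$ and $k$ (Theorem~\ref{thm:spectrum}).

\smallskip
\noindent\textbf{2. Random max filters over polar groups.}
For i.i.d.\ standard Gaussian templates, $\kappa(f_A)$ converges almost surely to a number $\kappa_G$. If $r\ge2$, then $\kappa_G\asymp\sqrt{Nh}$ (Theorem~\ref{thm:growth}). Some cases are listed below, with $n\ge2$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Action & $N$ & $h$ & $\kappa_G$\\
\hline
$SO(n)$ on symmetric matrices & $n(n-1)/2$ & $n$ & $\Theta(n^{3/2})$\\
$U(n)$ on Hermitian matrices & $n(n-1)$ & $n$ & $\Theta(n^{3/2})$, at most $\sqrt{8/3}\,n^{3/2}$\\
$SO(p)\times SO(n)$ on $\R^{p\times n}$, $p>n$ & $n(p-1)$ & $2n$ & $\Theta(n\sqrt p)$\\
$U(p)\times U(n)$ on $\mathbb C^{p\times n}$, $p\ge n$ & $n(2p-1)$ & $2n$ & $\Theta(n\sqrt p)$\\
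adjoint action of a simple group & $rh$ & $h$ & $\Theta(h\sqrt r)$\\
\hline
\end{tabular}
\end{center}
A number of templates proportional to the rank is enough to approach the limit (Proposition~\ref{prop:finite}).

\smallskip
\noindent\textbf{3. A reverse Brascamp--Lieb inequality.}
Multiply the Gaussian density on a polyhedral cone by powers, with exponents at least $1$, of the linear forms that define the cone. For the resulting law, the Brascamp--Lieb bound on the covariance matrix is accurate within a factor $5$, in every dimension (Lemma~\ref{lem:BL}).

\subsection*{Relation to Prior Work}

The closest work is~\cite{T}. In our notation, its estimates for the sign, symmetric, signed permutation and dihedral groups read $\lambda_{\min}(M_G)\asymp h^{-2}$. For connected groups we obtain $h^{-1}$. The lower bound in~\cite[Lem.~3.1]{T} rests on the Markov property of order statistics, which the eigenvalues of a random matrix do not have.

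The reduction of a max filter over a reflection group to a matrix, and the optimal templates, are due to Mixon and Packer~\cite{MP}. Mixon and Qaddura~\cite[Thm.~38]{MQ} characterize the compact groups for which max filtering reduces to a reflection group. Their bound for Gaussian templates~\cite[Thm.~32]{MQ} requires $G$ to be finite. For phase retrieval the limiting distortion was found in~\cite{XXX}. Linear post-processing of max filters is studied in~\cite{CIMW}. We know of no earlier estimate of $\kappa_G$ for the families in the table.

The degrees $h_k$ are known to appear in a deterministic version of our problem. They are the eigenvalues of the Hessian of the potential~\eqref{eq:H} at its minimum~\cite{CS}. For the classical ensembles they therefore describe the covariance when the rank is fixed and the multiplicities tend to infinity~\cite{AV}. Theorem~\ref{thm:spectrum} shows that this description survives, up to constants, at multiplicity $1$ and in arbitrary rank.

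Fluctuations of individual eigenvalues are well understood~\cite{Gu,BMP}, but such entrywise asymptotics do not bound the smallest eigenvalue of $\Sigma_G$ from below. For circular ensembles, the variances of the Fourier modes of the ordered spectrum have been computed in the large-size limit~\cite{RK,FW}. They obey a $1/f$ law at low frequency. Theorem~\ref{thm:spectrum} is a nonasymptotic counterpart, valid without rotation invariance. Ideas borrowed in the proofs are credited where they are used.

\subsection*{Organization}

\begin{itemize}
\item Section~\ref{sec:polar} sets up the chamber chart and states the theorems.
\item Section~\ref{sec:weighted} contains two lemmas that hold for every root system.
\item Section~\ref{sec:spacings} estimates the spacings of the classical ensembles.
\item Section~\ref{sec:proofs} proves the theorems and treats finitely many templates.
\end{itemize}

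\section{Random Max Filters over Polar Groups}\label{sec:polar}

\subsection{The Chamber Chart}

By Dadok's theorem~\cite{Da}, after the fixed vectors are split off, $G$ has the same orbits as the isotropy representation of a symmetric space. The next lemma collects standard facts about such representations. Part (b) follows from Kostant's convexity theorem~\cite{Ko}. Part (c) is the polar integration formula and part (d) is Chevalley's restriction theorem~\cite{He2}. For (a) and (e) see~\cite[Chs.~VII and~X]{He1}.

\begin{lem}\label{lem:chart}
There is a finite reflection group $W\le O(\mathfrak a)$ with the following properties. Let $\Phi$ be a set of positive roots, one for each reflecting hyperplane, and let $C$ be the corresponding closed chamber.
\begin{enumerate}[(a)]
\item The orbit of each $x\in\R^d$ meets $C$ in a single point $\Lambda_G(x)$.
\item $\max_{g}\inner{a}{gx}=\inner{\Lambda_G(a)}{\Lambda_G(x)}$, and hence $d_G(x,y)=\|\Lambda_G(x)-\Lambda_G(y)\|_2$.
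\item There are integers $m_\alpha\ge1$, constant on $W$-orbits of hyperplanes and with sum $N$, such that for $\xi\sim N(0,I_d)$ the vector $\Lambda_G(\xi)$ has density proportional to $e^{-H}$ on $C$, where
\begin{equation}\label{eq:H}
H(z):=\tfrac12\|z\|_2^2-\sum_{\alpha\in\Phi}m_\alpha\log\inner{\alpha}{z}.
\end{equation}
\item The degrees of $W$ are $h_1,\dots,h_r$.
\item Each irreducible component of $W$ has type $A$, $B$, $D$, $E_6$, $E_7$, $E_8$, $F_4$ or $G_2$. For the last five types, only finitely many multiplicity functions occur.
\end{enumerate}
\end{lem}

\subsection{Random Templates and the Degrees of the Invariants}

Put $Z:=\Lambda_G(\xi)$, and as in~\cite{T} let
\[
\mu:=\EX Z,\qquad \Sigma_G:=\Cov(Z),\qquad M_G:=\EX[ZZ^{\top}]=\Sigma_G+\mu\mu^{\top}.
\]
Both matrices are $r\times r$. They are positive definite because $Z$ has a density, and $\tr M_G=d$.

The reduction of~\cite[Lem.~9]{MP} and~\cite[Thm.~2.4]{T} applies unchanged. Let $R$ be the $D\times r$ matrix with rows $\Lambda_G(a_j)^{\top}$. Then $f_A=R\Lambda_G$. Since $C-C=\mathfrak a$, Lemma~\ref{lem:chart}(b) shows that $a(f_A)^2$ and $b(f_A)^2$ are the extreme eigenvalues of $R^{\top}R$. For i.i.d.\ standard Gaussian templates, the law of large numbers now gives
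\[
\kappa(f_A)\longrightarrow\kappa_G:=\bigl(\lambda_1(M_G)/\lambda_r(M_G)\bigr)^{1/2}
\qquad\text{almost surely as }D\to\infty.
\]
In particular $\kappa_G=1$ when $r=1$.

\begin{theor}\label{thm:spectrum}
There are absolute constants $c,K>0$ such that every compact connected polar group satisfies
\[
\frac{c}{h_k}\ \le\ \lambda_k(\Sigma_G)\ \le\ \frac{K}{h_k},\qquad k=1,\dots,r.
\]
\end{theor}

\begin{theor}\label{thm:growth}
If $r\ge2$, then $N\le\lambda_1(M_G)\le2N$ and $\lambda_r(M_G)\asymp1/h$. Hence $\kappa_G\asymp\sqrt{Nh}$.
\end{theor}

Both theorems are proved in Section~\ref{sec:proofs}. In rank two with equal multiplicities there is a closed formula.

\begin{prop}\label{prop:ranktwo}
Suppose that $r=2$, that $W$ is dihedral of order $2h$ with $h\ge2$, and that every multiplicity equals $m$. Then
\[
\kappa_G=\Bigl(\frac{1+\tau}{1-\tau}\Bigr)^{1/2},\qquad
\tau:=\frac{\Gamma(1+\frac m2)^2}{\Gamma(1+\frac m2+\frac1h)\,\Gamma(1+\frac m2-\frac1h)}.
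\]
\end{prop}

\begin{proof}
Let $\phi$ be the signed angle between $Z$ and the bisector of $C$. It is independent of $\|Z\|_2$, and its density on $|\phi|\le\pi/(2h)$ is proportional to $\cos^m(h\phi)$. So $M_G$ has eigenvalues $\frac d2(1\pm\EX\cos2\phi)$. Cauchy's integral
\[
\int_0^{\pi/2}\cos^mt\,\cos(st)\,dt=\frac{\pi\,\Gamma(m+1)}{2^{m+1}\,\Gamma(1+\frac{m+s}2)\,\Gamma(1+\frac{m-s}2)},
\]
at $s=2/h$ and at $s=0$, gives $\EX\cos2\phi=\tau$.
\end{proof}

For traceless symmetric $3\times3$ matrices this gives $\tau=9/10$ and $\kappa_G=\sqrt{19}$. At $m=0$ the formula becomes the dihedral value in~\cite[Thm.~2.5]{T}.

\begin{rems}\leavevmode
\begin{enumerate}[(i)]
\item By Lemma~\ref{lem:chart}(b), the least distortion over all templates is the same for $G$ as for $W$. It has order $h$~\cite[Thms.~6 and~7]{MP}. So for $r\ge2$, Gaussian templates are worse than optimal ones by a factor of order $\sqrt{N/h}$. For $p\times n$ matrices this factor is $\sqrt p$, which is unbounded at fixed rank.

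\item Subtracting from $f_A(x)$ the average of its $D$ coordinates replaces $M_G$ by $\Sigma_G$. Since $h_1\le2$, Theorem~\ref{thm:spectrum} shows that the centered map has limiting distortion of order $\sqrt h$. For large $h$ it therefore beats every uncentered max filter.

\item We do not determine the asymptotic constants in the table. For real symmetric matrices, a heuristic computation with alternating sums of central eigenvalues suggests $n\lambda_n(M_G)\to1/2$, which would give $\kappa_G\sim n^{3/2}$. This remains a conjecture.
\end{enumerate}
\end{rems}

\section{Two Lemmas on Weighted Gaussian Measures}\label{sec:weighted}

In this section $Z$ has density proportional to $e^{-H}$ on $C$, with $H$ as in~\eqref{eq:H}, and the invariant multiplicities may be any real numbers $m_\alpha\ge1$. Let $\Sigma:=\Cov(Z)$ and
\[
Q(z):=\nabla^2H(z)=I+\sum_{\alpha\in\Phi}m_\alpha\frac{\alpha\alpha^{\top}}{\inner{\alpha}{z}^2}.
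\]
For a smooth vector field $F$ on the open chamber, put $\delta F:=\inner{F}{\nabla H}-\dv F$. Then $\dv(e^{-H}F)=-e^{-H}\delta F$. By the divergence theorem,
\begin{equation}\label{eq:ibp}
\EX\,\delta F(Z)=0
\end{equation}
whenever $\delta F(Z)$ is integrable and $e^{-H}F$ extends continuously by zero to $\partial C$ and has Gaussian decay. For a function $u$ we have $\delta(uF)=u\,\delta F-\partial_Fu$.

The Cram\'er--Rao bound $\Sigma\succeq(\EX Q(Z))^{-1}$ is unavailable when a wall has multiplicity $1$, since $Q(Z)$ is then not integrable. This is the case for real symmetric matrices. The following lemma replaces that bound. Its proof does not use the symmetry of $\Phi$.

\begin{lem}\label{lem:BL}
Let $m:=\min_\alpha m_\alpha$. Then
\[
\frac{m}{m+4}\,\EX\bigl[Q(Z)^{-1}\bigr]\ \preceq\ \Sigma\ \preceq\ \EX\bigl[Q(Z)^{-1}\bigr]\ \preceq\ I .
\]
\end{lem}

\begin{proof}
The middle inequality is the Brascamp--Lieb inequality $\Var u(Z)\le\EX\inner{\nabla u}{Q^{-1}\nabla u}$~\cite{BL}, applied to linear $u$ on the convex set $C$. The last one holds because $Q\succeq I$.

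For the first, fix $v\ne0$ and define
\[
F:=Q^{-1}v,\qquad q:=\inner{v}{F}=\inner{F}{QF},\qquad
t_\alpha:=\frac{\inner{\alpha}{F}}{\inner{\alpha}{z}},\qquad
y_\alpha:=\frac{\sqrt{m_\alpha}\,Q^{-1/2}\alpha}{\inner{\alpha}{z}}.
\]
Then $\|F\|_2^2+\sum_\alpha m_\alpha t_\alpha^2=q\le\|v\|_2^2$ and $\sum_\alpha y_\alpha y_\alpha^{\top}\preceq I$. Differentiating $QF=v$, we find the Jacobian matrix
\[
DF=2\,Q^{-1/2}\Bigl(\sum_\alpha t_\alpha y_\alpha y_\alpha^{\top}\Bigr)Q^{1/2}.
\]
Using $2t_\alpha t_\gamma\le t_\alpha^2+t_\gamma^2$ and $\sum_\gamma\inner{y_\alpha}{y_\gamma}^2\le\|y_\alpha\|_2^2\le1$, we get
\begin{equation}\label{eq:ssc}
0\ \le\ \tr\bigl[(DF)^2\bigr]=4\sum_{\alpha,\gamma}t_\alpha t_\gamma\inner{y_\alpha}{y_\gamma}^2\ \le\ 4\sum_\alpha t_\alpha^2\ \le\ \frac{4q}{m}.
\end{equation}
This estimate is the strong self-concordance of the logarithmic barrier~\cite{LLV}.

The quantities $\dv F=2\sum_\alpha t_\alpha\|y_\alpha\|_2^2$ and $\partial_FF=2Q^{-1/2}\sum_\alpha\sqrt{m_\alpha}\,t_\alpha^2y_\alpha$ are bounded. Also $\delta F=\inner{F}{z}-\sum_\alpha m_\alpha t_\alpha-\dv F$ grows at most linearly. Since $\dv(\partial_FF)=\partial_F\dv F+\tr[(DF)^2]$, we have the pointwise identity
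\[
(\delta F)^2=q+\tr\bigl[(DF)^2\bigr]+\delta\bigl((\delta F)F+\partial_FF\bigr).
\]
The last term is integrable because the others are. By~\eqref{eq:ibp} it has mean zero, so~\eqref{eq:ssc} gives $\EX(\delta F)^2\le(1+4/m)\EX q$.

Finally, \eqref{eq:ibp} for the fields $F$ and $\inner{v}{z}F$ gives $\EX\delta F=0$ and $\EX[\inner{v}{Z}\delta F]=\EX q$. By the Cauchy--Schwarz inequality,
\[
\Var\inner{v}{Z}\ \ge\ \frac{(\EX q)^2}{\EX(\delta F)^2}\ \ge\ \frac{m}{m+4}\,\EX q .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:moments}
Let $\alpha\in\Phi$, $m:=m_\alpha$, $X:=\inner{\alpha}{Z}$ and $\bar X:=\EX X$.
\begin{enumerate}[(a)]
\item $\EX X^2\le\frac32\bar X^2$ and $\EX X^{-3/2}\le K\bar X^{-3/2}$. If $m>1$, then $(m-1)\EX X^{-2}\le4m\,\bar X^{-2}$.
\item If $\alpha$ is simple and $m>1$, then $(m-1)\EX X^{-2}\ge\frac45m\,\bar X^{-2}$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $\|\alpha\|_2=1$. The density of $X$ on $(0,\infty)$ is proportional to $t^m\psi(t)$, where $\psi(t)$ is the integral over the hyperplane $\inner{\alpha}{z}=t$ of
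\[
e^{-\|z\|_2^2/2}\prod_{\gamma\in\Phi\setminus\{\alpha\}}\inner{\gamma}{z}_+^{m_\gamma}.
\]
This integrand is log-concave, so $\psi$ is log-concave by Pr\'ekopa's theorem (see~\cite{BL}).

(a) For log-concave $\psi$, the function $s\mapsto\Gamma(s)^{-1}\int_0^\infty t^{s-1}\psi(t)\,dt$ is log-concave on $(0,\infty)$~\cite{Bo}. Comparing its values at $m+1$, $m+2$ and $m+1+s$ gives
\[
\EX X^s\le\frac{\Gamma(m+1+s)}{\Gamma(m+1)\,(m+1)^s}\,\bar X^s
\qquad\text{for } s>-m-1,\ s\notin(0,1).
\]
For $s=2$ and $s=-2$ the factor equals $\frac{m+2}{m+1}$ and $\frac{(m+1)^2}{m(m-1)}$. For $s=-3/2$ it is continuous in $m\ge1$ and tends to $1$ at infinity. These facts give the three bounds.

(b) A simple reflection permutes the other positive roots and preserves their multiplicities. So $\psi$ is even, and therefore nonincreasing on $(0,\infty)$. Write $\psi$ there as a mixture of indicators of intervals $(0,y)$. This represents $X$ as a product $YV$ of independent variables, where $V$ has density $(m+1)t^m$ on $(0,1)$. By Jensen's inequality for $Y$,
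\[
(m-1)\,\EX X^{-2}\,\bar X^2\ \ge\ (m-1)\,\EX V^{-2}\,(\EX V)^2=\frac{(m+1)^3}{(m+2)^2}.
\]
The claim follows from $5(m+1)^3-4m(m+2)^2=(m-1)^2(m+1)+4$.
\end{proof}

\section{Spacings of the Classical Ensembles}\label{sec:spacings}

We now take $Z\in\R^n$ with density proportional to
\begin{equation}\label{eq:classical}
e^{-\|z\|_2^2/2}\prod_i z_i^{\nu}\prod_{i<j}(z_i-z_j)^\beta(z_i+z_j)^{\theta\beta},
\end{equation}
where $\beta\ge1$ is real. There are three cases.
\begin{center}
\begin{tabular}{lllll}
Type $A$: & $n\ge2$, & $\theta=0$, & $\nu=0$, & $z_1>\dots>z_n$.\\
Type $B$: & $n\ge2$, & $\theta=1$, & $\nu\ge1$, & $z_1>\dots>z_n>0$.\\
Type $D$: & $n\ge4$, & $\theta=1$, & $\nu=0$, & $z_1>\dots>z_{n-1}>|z_n|$.
\end{tabular}
\end{center}
Terms with a factor $\nu$ or $\theta$ are omitted when that factor is zero. Let $s_i:=z_i-z_{i+1}$, $\mu_i:=\EX Z_i$ and $\bar s_i:=\mu_i-\mu_{i+1}$. Let $J_i$ consist of the vectors $e_i-e_j$ with $j\ne i$, together with the vectors $e_i+e_j$ with $j\ne i$ if $\theta=1$. Put
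\[
S_i:=\sum_{\gamma\in J_i}\frac1{\inner{\gamma}{z}},\qquad
T_i:=\sum_{\gamma\in J_i}\frac1{\inner{\gamma}{z}^2}.
\]
Inside an expectation, functions of $z$ are evaluated at $Z$.

The next lemma gives sum rules that hold separately for each label $i$. The first is a random analogue of a classical sum rule for the zeros of Hermite polynomials~\cite{ABCOP}.

\begin{lem}\label{lem:sumrule}
Let $\beta>1$, and in type $B$ let $\nu>1$. In types $A$, $B$ and $D$ respectively,
\begin{gather}
3\beta(\beta-1)\EX T_i+\EX Z_i^2=2\beta(n-1)+1,\label{eq:A}\\
3\beta(\beta-1)\EX T_i+\EX\Bigl(Z_i-\frac{\nu-1}{Z_i}\Bigr)^2+(\beta+1)(\nu-1)\EX Z_i^{-2}=4\beta(n-1)+\beta+3,\label{eq:B}\\
3\beta(\beta-1)\EX T_i\le6\beta n.\label{eq:D}
\end{gather}
\end{lem}

\begin{proof}
We start with the algebraic identity
\begin{equation}\label{eq:alg}
\sum_{\gamma\in J_i}\frac{\inner{\gamma}{S}}{\inner{\gamma}{z}}=\frac32T_i+\frac12S_i^2-\frac{\theta S_i}{2z_i},
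\qquad S:=(S_1,\dots,S_n).
\end{equation}
If $\theta=0$, then
\begin{equation}\label{eq:pair}
\frac{S_i-S_j}{z_i-z_j}=\frac2{(z_i-z_j)^2}-\sum_{k\ne i,j}\frac1{(z_i-z_k)(z_j-z_k)}.
\end{equation}
Sum over $j\ne i$. The terms $(j,k)$ and $(k,j)$ together contribute $1/((z_i-z_j)(z_i-z_k))$, so the total is $2T_i+\frac12(S_i^2-T_i)$.

For $\theta=1$, apply this case to the $2n$ numbers $\pm z_j$. The sum $S$ at the point $\pm z_j$ becomes $\pm(S_j+\frac1{2z_j})$, and $T_i$ becomes $T_i+\frac1{4z_i^2}$. On the left side, the corrections from the points $z_j$ and $-z_j$ cancel for $j\ne i$, and the point $-z_i$ adds $\frac{S_i}{z_i}+\frac1{2z_i^2}$. Rearranging gives~\eqref{eq:alg}.

Put $U_i:=z_i-\nu/z_i$, so that $\nabla H=U-\beta S$. Note that $\sum_{\gamma\in J_i}\inner{\gamma}{U}/\inner{\gamma}{z}=|J_i|$. All multiplicities exceed $1$, so~\eqref{eq:ibp} applies to fields with simple poles on the reflecting hyperplanes. For the fields $\sum_{\gamma\in J_i}\gamma/\inner{\gamma}{z}$ and $(U_i+\beta S_i)e_i$ it gives
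\[
|J_i|-\beta\,\EX\Bigl[\frac32T_i+\frac12S_i^2-\frac{\theta S_i}{2Z_i}\Bigr]+2\EX T_i=0,
\qquad
\EX\Bigl[U_i^2-\beta^2S_i^2-1-\frac{\nu}{Z_i^2}+\beta T_i\Bigr]=0.
\]
Eliminating $\EX S_i^2$, we obtain
\begin{equation}\label{eq:master}
3\beta(\beta-1)\EX T_i+\EX\Bigl[U_i^2-\frac{\nu}{Z_i^2}\Bigr]=2\beta|J_i|+1+\theta\beta^2\,\EX\frac{S_i}{Z_i}.
\end{equation}
In type $A$ this is~\eqref{eq:A}.

In type $B$, and in type $D$ for $i<n$, we can also use the field $e_i/z_i$. In the latter case this is justified by $z_i\ge s_{n-1}/2$. It gives
\begin{equation}\label{eq:wall}
\beta\,\EX[S_i/Z_i]=1-(\nu-1)\EX Z_i^{-2}.
\end{equation}
Substituting into~\eqref{eq:master} proves~\eqref{eq:B}.

In type $D$ we have $S_n/z_n=-2\sum_{j<n}(z_j^2-z_n^2)^{-1}$. So~\eqref{eq:master} with $i=n$ proves~\eqref{eq:D} for $i=n$, and it also gives $\EX(Z_{n-1}^2-Z_n^2)^{-1}\le2n/\beta$. Hence $\EX Z_i^{-2}\le2n/\beta$ for $i<n$. By~\eqref{eq:wall}, the right side of~\eqref{eq:master} is then at most $4\beta(n-1)+1+\beta+2n\le6\beta n$.
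\end{proof}

Polynomial moments of $Z$ are continuous in $\beta$ and $\nu$. In proving the next two lemmas we may therefore assume that all multiplicities exceed $1$.

\begin{lem}\label{lem:lower}
In all three types, $\bar s_i^{\,2}\ge2\beta/(5n)$ for $i<n$. In type $B$, every $i$ also satisfies
\[
\nu\le5n\mu_i^2\qquad\text{and}\qquad\nu\le2\mu_i^2+2\beta n .
\]
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:moments}(b) and~\ref{lem:sumrule},
\[
\tfrac{12}5\beta^2\,\bar s_i^{-2}\le3\beta(\beta-1)\EX s_i^{-2}\le3\beta(\beta-1)\EX T_i\le6\beta n .
\]
In type $B$, each of the three terms in~\eqref{eq:B} is at most $4\beta n$. The third term with $i=n$, together with Lemma~\ref{lem:moments}(b) for the root $e_n$, gives $\nu\le5n\mu_n^2\le5n\mu_i^2$. The second term and Jensen's inequality give $(\nu-1)/\mu_i\le\mu_i+2\sqrt{\beta n}$. Hence $\nu\le1+2\mu_i^2+\beta n$.
\end{proof}

\begin{lem}\label{lem:upper}
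In all three types, $\sum_{i<n}\EX s_i^2\le164\,\beta$.
\end{lem}

\begin{proof}
Put
\[
P_i(z):=\sum_{k\ne i,i+1}\frac1{(z_i-z_k)(z_{i+1}-z_k)}.
\]
This is a nonnegative, convex and nonincreasing function of $(s_1,\dots,s_{n-1})$.

\emph{Type $A$.} Apply~\eqref{eq:ibp} to $(e_i-e_{i+1})/s_i$ and use~\eqref{eq:pair}. The result is $1+\beta\EX P_i=2(\beta-1)\EX s_i^{-2}$. By Jensen's inequality and Lemma~\ref{lem:moments}(a),
\begin{equation}\label{eq:P}
1+\beta P_i(\mu)\le8\beta\,\bar s_i^{-2}.
\end{equation}
For $k\ne i,i+1$, let $x_k$ be the distance from $\mu_k$ to $[\mu_{i+1},\mu_i]$. Then~\eqref{eq:P} gives $\sum_k1/(x_k(x_k+\bar s_i))\le8\bar s_i^{-2}$. A single term of this sum shows that $\bar s_i\le9x_k$. Hence $\sum_kx_k^{-2}\le80\,\bar s_i^{-2}$, and $T_j(\mu)\le81\,\bar s_i^{-2}$ for $j\in\{i,i+1\}$.

Let $\varrho:=(2\beta(n-1)+1)^{1/2}$. By~\eqref{eq:A}, every $\mu_j$ lies in $[-\varrho,\varrho]$. For $j\in\{i,i+1\}$ we combine~\eqref{eq:A}, Lemma~\ref{lem:moments}(a), the bound $\Var Z_j\le1$ and~\eqref{eq:P} to get
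\[
\varrho^2-\mu_j^2=3\beta(\beta-1)\EX T_j+\Var Z_j\le12\beta^2T_j(\mu)+1\le\frac{972\beta^2+8\beta}{\bar s_i^{\,2}}\le\frac{(32\beta)^2}{\bar s_i^{\,2}}.
\]
If $0\notin(\mu_{i+1},\mu_i)$, then $\varrho^2-t^2$ attains its maximum over $[\mu_{i+1},\mu_i]$ at an endpoint. In that case
\[
\bar s_i^{\,2}\le32\beta\int_{\mu_{i+1}}^{\mu_i}\frac{dt}{\sqrt{\varrho^2-t^2}}.
\]
At most one index remains, and for it~\eqref{eq:P} gives $\bar s_i^{\,2}\le8\beta$. So $\sum_i\bar s_i^{\,2}\le(32\pi+8)\beta$. The claim follows from $\EX s_i^2\le\frac32\bar s_i^{\,2}$.

\emph{Types $B$ and $D$.} Let $H'$ be the type $A$ potential with the same $n$ and $\beta$. We show that each spacing is stochastically smaller under $H$ than under $H'$. The tool is the monotonicity of the gaps of Dyson's Brownian motion, which is used for instance in~\cite{Ts}.

With one Brownian motion $\mathcal B$, consider
\[
dz=-\nabla H(z)\,dt+\sqrt2\,d\mathcal B,\qquad dz'=-\nabla H'(z')\,dt+\sqrt2\,d\mathcal B.
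\]
After a deterministic change of scale and time these are radial Dunkl processes with parameters $m_\alpha/2\ge1/2$. Such processes exist for all times and never reach the walls~\cite{De}. The laws proportional to $e^{-H}$ and $e^{-H'}$ are invariant. Since both Hessians are at least $I$, two solutions of the same equation approach each other exponentially fast. So each process converges in law to its invariant distribution.

Write $s_i$ and $s_i'$ for the spacings of the two processes. By~\eqref{eq:pair}, their drifts are
\[
\frac{2\beta}{s_i}-s_i\bigl(1+\beta P_i(z)+\Delta_i\bigr)
\qquad\text{and}\qquad
\frac{2\beta}{s_i'}-s_i'\bigl(1+\beta P_i(z')\bigr),
\]
where
\[
\Delta_i:=\frac{\nu}{z_iz_{i+1}}+\sum_{k\ne i,i+1}\frac{\beta}{(z_i+z_k)(z_{i+1}+z_k)}>0 .
\]
Start with $s_i<s_i'$ for all $i$. The noise cancels in $s_i'-s_i$, so this difference is continuously differentiable in time. Suppose that there is a first time at which $s_i'=s_i$ for some $i$. At that time the derivative of $s_i'-s_i$ is at most $0$. But it equals $s_i(\beta P_i(z)-\beta P_i(z')+\Delta_i)$, which is positive because $P_i$ is nonincreasing in the spacings. Thus $s_i<s_i'$ at all times. Letting time tend to infinity gives the stochastic domination, and the type $A$ bound applies.
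\end{proof}

\section{Proofs of the Growth Laws}\label{sec:proofs}

\subsection{The Classical Ensembles}

\begin{prop}\label{prop:classical}
For each of the laws~\eqref{eq:classical}, the matrix $\Sigma=\Cov(Z)$ satisfies $\lambda_k(\Sigma)\asymp1/k$ for $1\le k\le n$. The constants do not depend on $n$, $\beta$ or $\nu$.
\end{prop}

\begin{proof}
The Hessian has the quadratic form
\begin{equation}\label{eq:form}
\inner{w}{Qw}=\|w\|_2^2+\nu\sum_i\frac{w_i^2}{z_i^2}+\beta\sum_{i<j}\Bigl[\frac{(w_i-w_j)^2}{(z_i-z_j)^2}+\theta\frac{(w_i+w_j)^2}{(z_i+z_j)^2}\Bigr].
\end{equation}

\emph{Upper bound.} Lemma~\ref{lem:BL} gives $\lambda_1(\Sigma)\le1$. Let $1\le k<n$. Add the numbers $\EX s_i^2$ in order. Whenever the running sum exceeds $164\beta/k$, cut between the labels $i$ and $i+1$ and reset the sum to zero. By Lemma~\ref{lem:upper} there are at most $k-1$ cuts. So the labels split into at most $k$ intervals $I$, each with
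\[
\sum_{i,\,i+1\in I}\EX s_i^2\le164\beta/k .
\]
Let $L_I:=z_{\min I}-z_{\max I}$. Let $\Pi_I$ be the orthogonal projection onto the vectors supported in $I$ whose coordinates sum to zero. By~\eqref{eq:form}, $Q\succeq\beta\sum_I|I|L_I^{-2}\Pi_I$, where singletons are omitted. So if $v$ sums to zero on every $I$, then
\[
\inner{v}{Q^{-1}v}=\max_w\bigl(2\inner vw-\inner{w}{Qw}\bigr)
\le\sum_I\frac{L_I^2}{\beta|I|}\|\Pi_Iv\|_2^2
\le\frac1\beta\sum_I\|\Pi_Iv\|_2^2\sum_{i,\,i+1\in I}s_i^2 .
\]
The last step is the Cauchy--Schwarz inequality. Such vectors $v$ form a subspace of codimension at most $k$. Taking expectations and using Lemma~\ref{lem:BL}, we get $\lambda_{k+1}(\Sigma)\le164/k$.

\emph{A criterion for the lower bound.} Let $I_1,\dots,I_k$ be disjoint sets of labels, each of size at most $3L$. Let $w^\ell=w^\ell(z)$ be a vector supported in $I_\ell$ whose coordinates sum to at least $L$. Put $\mathcal E_\ell:=\inner{w^\ell}{Qw^\ell}$. We claim that
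\begin{equation}\label{eq:crit}
\EX\mathcal E_\ell^{3/4}\le Kn^{3/4}\ \text{ for all }\ell
\qquad\Longrightarrow\qquad \lambda_k(\Sigma)\ge cL/n .
\end{equation}
Each term of~\eqref{eq:form} involves at most two coordinates. Hence $w=\sum_\ell t_\ell w^\ell$ satisfies $\inner{w}{Qw}\le2\sum_\ell t_\ell^2\mathcal E_\ell$. Let $v=\sum_\ell u_\ell\mathbf 1_{I_\ell}$. Optimizing over the $t_\ell$ gives
\[
\inner{v}{Q^{-1}v}\ \ge\ \frac{L^2}2\sum_\ell\frac{u_\ell^2}{\mathcal E_\ell}.
\]
By Jensen's inequality, $\EX\mathcal E_\ell^{-1}\ge(\EX\mathcal E_\ell^{3/4})^{-4/3}\ge c/n$. Moreover $\|v\|_2^2\le3L\sum_\ell u_\ell^2$. Lemma~\ref{lem:BL} therefore gives $\inner{v}{\Sigma v}\ge c(L/n)\|v\|_2^2$ on a $k$-dimensional space, which proves~\eqref{eq:crit}.

To check the hypothesis we use Lemma~\ref{lem:moments}(a) and the subadditivity of $t\mapsto t^{3/4}$. For constants $b_0,b_\alpha\ge0$ they give
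\begin{equation}\label{eq:frac}
\EX\Bigl(b_0+\sum_\alpha\frac{b_\alpha}{\inner{\alpha}{Z}^2}\Bigr)^{3/4}
\le b_0^{3/4}+K\sum_\alpha\Bigl(\frac{b_\alpha}{\inner{\alpha}{\mu}^2}\Bigr)^{3/4}.
\end{equation}
By Lemma~\ref{lem:lower}, for $i\ne j$,
\begin{equation}\label{eq:sep}
\frac{\beta}{(\mu_i-\mu_j)^2}\le\frac{5n}{2(i-j)^2}.
\end{equation}
If $\theta=1$, then all $\mu_j$ are nonnegative, since in type $D$ symmetry gives $\mu_n=0$. In that case~\eqref{eq:sep} also holds with $\mu_i+\mu_j$ in the denominator.

\emph{Lower bound for $k>n/8$.} Take $L=1$ and $w^i=e_i$ for all $i\le n$. Then $\mathcal E_i=1+\nu z_i^{-2}+\beta T_i$. By~\eqref{eq:frac}, \eqref{eq:sep} and Lemma~\ref{lem:lower},
\[
\EX\mathcal E_i^{3/4}\le Kn^{3/4}\Bigl(1+\sum_{q\ge1}q^{-3/2}\Bigr).
\]
So $\lambda_n(\Sigma)\ge c/n$, which covers all $k>n/8$.

\emph{Lower bound for $k\le n/8$.} Put $L:=\lfloor n/(8k)\rfloor\ge n/(16k)$ and $p:=\lfloor n/2\rfloor$. For $1\le\ell\le k$, let $j:=1+3L(\ell-1)$ and $I_\ell:=\{j+1,\dots,j+3L-1\}$. These sets are disjoint and lie in $\{1,\dots,p\}$.

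Let $\varphi$ be the continuous piecewise-linear function with values $0,1,1,0$ at the knots $z_j,z_{j+L},z_{j+2L},z_{j+3L}$, and equal to zero beyond the outer knots. Set $w^\ell_i:=\varphi(z_i)$. This vector is supported in $I_\ell$, and its coordinates sum to at least $L$.

We bound the terms of~\eqref{eq:form} that have an index in $I_\ell$. For a difference term whose other index lies in $[j-L,j+4L]$, we use the Lipschitz constant of $\varphi$. There are at most $18L^2$ such terms. For the remaining difference terms we split the other index into consecutive groups of $L$ labels and use $0\le\varphi\le1$. For the sum terms we use $z_i+z_{i'}\ge z_p-z_{n-1}$, which holds for $i\le p$ when $\theta=1$. This gives
\begin{align*}
\mathcal E_\ell\ \le\ &3L+\frac{3L\nu}{z_p^2}+\frac{12\theta\beta Ln}{(z_p-z_{n-1})^2}
+\frac{18\beta L^2}{(z_j-z_{j+L})^2}+\frac{18\beta L^2}{(z_{j+2L}-z_{j+3L})^2}\\
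&+\sum_{q\ge1}\Bigl[\frac{3\beta L^2}{(z_{j-qL}-z_j)^2}+\frac{3\beta L^2}{(z_{j+3L}-z_{j+(3+q)L})^2}\Bigr],
\end{align*}
where terms with an index outside $\{1,\dots,n\}$ are omitted.

Now evaluate the right side at $z=\mu$. Since $n\ge8$, we have $n-1-p\ge n/4$, and~\eqref{eq:sep} gives $(\mu_p-\mu_{n-1})^2\ge\beta n/40$. In type $B$ it follows that $\mu_p^2\ge\beta n/40$, and so $\nu\le82\mu_p^2$ by Lemma~\ref{lem:lower}. The first three terms are thus at most $KL\le Kn$. By~\eqref{eq:sep}, the next two are at most $Kn$, and the $q$-th term of the sum is at most $Kn/q^2$. Hence~\eqref{eq:frac} verifies the hypothesis of~\eqref{eq:crit}, and $\lambda_k(\Sigma)\ge cL/n\ge c/(16k)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:spectrum} and~\ref{thm:growth}}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Split $\mathfrak a$ into the fixed space of $W$ and the irreducible components. The density $e^{-H}$ factors accordingly, so $\Sigma_G$ is block diagonal. The list of degrees is the union of the lists of the blocks. Termwise inequalities between two lists are preserved when both lists are sorted. It therefore suffices to treat one block. We use the table of degrees in~\cite[Sec.~3.7]{Hu}.

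On the fixed space, all eigenvalues and all degrees equal $1$. By Lemma~\ref{lem:chart}(e), there are only finitely many exceptional blocks. Each is positive definite, so together they affect only the values of $c$ and $K$.

For types $B_n$ and $D_n$ we have $k\le h_k\le2k$, and Proposition~\ref{prop:classical} applies.

A block of type $A_{n-1}$, $n\ge2$, has degrees $2,\dots,n$. Adding an independent standard normal coordinate along $(1,\dots,1)$ produces the type $A$ law~\eqref{eq:classical}. The new eigenvalue is $1$, which is the largest because $\Sigma\preceq I$. So the block has eigenvalues $\lambda_2(\Sigma),\dots,\lambda_n(\Sigma)$, and Proposition~\ref{prop:classical} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Since $\Sigma_G\preceq I$, we have $\lambda_1(M_G)\ge\|\mu\|_2^2=d-\tr\Sigma_G\ge N$. Let $r_0$ be the dimension of the span of $\Phi$, so that $r_0\le|\Phi|\le N$. The matrix $M_G$ is the direct sum of the identity on the fixed space and a block of trace $N+r_0$. Hence $\lambda_1(M_G)\le2N$.

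Interlacing for the rank-one update $M_G=\Sigma_G+\mu\mu^{\top}$ and Theorem~\ref{thm:spectrum} give
\[
c/h\le\lambda_r(\Sigma_G)\le\lambda_r(M_G)\le\lambda_{r-1}(\Sigma_G)\le K/h_{r-1}.
\]
For the types in Lemma~\ref{lem:chart}(e), the table of degrees shows that $h_{r-1}\ge h/3$. This completes the proof.
\end{proof}

The explicit bound for Hermitian matrices in the introduction comes directly from~\eqref{eq:A}. There $\beta=2$, so $\EX T_i\le(4n-3)/6$. By~\eqref{eq:form}, $\EX Q\preceq I+4\diag(\EX T_i)\preceq\frac83nI$. The Cram\'er--Rao bound gives $\lambda_n(M_G)\ge3/(8n)$, while $\lambda_1(M_G)\le d=n^2$.

\subsection{A Finite Number of Templates}

\begin{prop}\label{prop:finite}
For $\varepsilon,\eta\in(0,1)$ there is a number $K(\varepsilon,\eta)$, independent of $G$ and $d$, with the following property. If there are $D\ge K(\varepsilon,\eta)\,r$ i.i.d.\ standard Gaussian templates, then with probability at least $1-\eta$,
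\[
\Bigl(\frac{1-\varepsilon}{1+\varepsilon}\Bigr)^{1/2}\kappa_G\ \le\ \kappa(f_A)\ \le\ \Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr)^{1/2}\kappa_G .
\]
\end{prop}

\begin{proof}
The vectors $Y_j:=\Sigma_G^{-1/2}(\Lambda_G(a_j)-\mu)$ are i.i.d., centered, isotropic and log-concave in $\R^r$. For such vectors, \cite[Thm.~4.1]{ALPT} gives $\|\frac1D\sum_jY_jY_j^{\top}-I\|\le\varepsilon/2$ with probability at least $1-\eta/2$, once $D/r$ exceeds a number depending only on $\varepsilon$ and $\eta$. Their average $\bar Y$ satisfies $\EX\|\bar Y\|_2^2=r/D$. For large $D/r$, Markov's inequality therefore gives $\|\bar Y\|_2\le\varepsilon/2$ with probability at least $1-\eta/2$.

Assume that both events hold. For $v\in\mathfrak a$, put $t:=\inner{v}{\mu}$ and $u:=\Sigma_G^{1/2}v$. Then $\inner{v}{M_Gv}=t^2+\|u\|_2^2$ and $(Rv)_j=t+\inner{u}{Y_j}$. Hence
\[
\Bigl|\tfrac1D\|Rv\|_2^2-\inner{v}{M_Gv}\Bigr|\le\varepsilon|t|\,\|u\|_2+\tfrac\varepsilon2\|u\|_2^2\le\varepsilon\inner{v}{M_Gv}.
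\]
So the extreme eigenvalues of $R^{\top}R/D$ are within factors $1\pm\varepsilon$ of those of $M_G$.
\end{proof}

Linear dependence on $r$ is necessary, since $R$ has a kernel when $D<r$. The same proof works for finite reflection groups, where it removes the powers of $\log d$ from~\cite[Prop.~4.2]{T}.

\end{document}
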